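# The Largest Safe Step Size for Distributed Routing in Node-based Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallager's distributed routing algorithm is known to converge with scale factor (step size) $\eta=1/(Mn^6)$, where $n$ is the number of nodes and $M$ bounds the second derivatives of the cost. Its extension to node-based wireless networks, in which the links at a node share resources, was analyzed with $\eta=1/(Mn^8)$. We ask how small $\eta$ really has to be, and whether resource sharing forces it to be smaller. We consider the synchronous algorithm with exact marginal costs and loop-free initial routes. The cost is convex and twice continuously differentiable, with positive marginal link costs. We prove convergence to the minimum cost whenever $\eta N\Lambda<2$, where $N$ counts the free routing variables and $\Lambda$ is the largest curvature of the cost along an exchange of two routes. The constant 2 cannot be increased. In the worst case over $n$-node networks, the largest safe scale factor is $\Theta(1/(Mn^4))$ for wired and node-based costs alike, and $\Theta(1/(Mn^5))$ when links may be coupled arbitrarily. The matching examples oscillate forever from an open set of initial routing tables. Finally, if a marginal link cost may vanish at zero flow, then no scale factor is safe.

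**Index Terms**

Wireless Data Networks, Distributed Routing, Resource Allocation, Step Size, Stability

## I. Introduction

In Gallager's routing algorithm [1], each node repeatedly shifts traffic from its more expensive outgoing links to its cheapest one. The amount shifted is proportional to the difference in marginal cost, and the constant of proportionality is a network-wide scale factor $\eta$. A small $\eta$ makes the network adapt slowly. A large $\eta$ can make the routes oscillate, or overload a node.

Zhang, Kurose, Liu and Towsley [2] carried this algorithm over to *node-based wireless networks*. There, each node divides its own power, bandwidth or time slots among its adjacent links, so the cost is no longer a sum of functions of single links. Their analysis pays for this coupling: Gallager's $\eta=1/(Mn^6)$ becomes $\eta=1/(Mn^8)$. Their simulations converge with far larger values, until at $\eta=10^{-3}$ the algorithm produces an infeasible flow. This leaves two questions. What is the largest scale factor that is always safe? And is the price of resource sharing real?

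We answer both up to absolute constants. For networks with at most $n$ nodes, $m$ links and $d$ destinations, and costs with positive marginal link costs, the worst-case answers are as follows.

| Cost | Previously shown sufficient | Largest safe $\eta$ | In terms of $n$ alone |
|---|---|---|---|
| Sum of link costs | $1/(Mn^6)$ [1] | $\Theta(1/(Mndm))$ | $\Theta(1/(Mn^4))$ |
| Sum of node costs | $1/(Mn^8)$ [2] | $\Theta(1/(Mndm))$ | $\Theta(1/(Mn^4))$ |
| Arbitrary coupling | $1/(Mn^8)$ [2] | $\Theta(1/(Mn^2dm))$ | $\Theta(1/(Mn^5))$ |

Thus sharing resources at the nodes costs only a constant factor. What matters is how many links *of one path* are coupled to each other, and in a node-based network only consecutive links are.

Much of the later work on step sizes changes the algorithm. Bertsekas, Gafni and Gallager [3] scale the update by second derivatives, and Xi and Yeh [4] use scaling matrices that bound the Hessian. Tsitsiklis and Bertsekas [5] treat asynchronous gradient projection. Balseiro, Mirrokni and Wydrowski [6] give step size conditions for local stability of gradient-based load balancing with delayed feedback. We keep the algorithm of [1], [2] unchanged. We know of no earlier result that determines the order of its largest safe scale factor.

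The sufficient condition comes from following each packet under the old and the new routing tables at once. Gallager already used the traffic common to both tables to bound the first-order change in cost. We use it for the second-order change as well, which removes the losses in the earlier estimates. Couplings of this kind are standard, for example in policy optimization [7]. So is the use of Cauchy's inequality to control simultaneous updates, as in parallel coordinate descent [8]. Our last step is policy iteration [9] with vanishing errors.

The matching examples must overcome a different difficulty. Only one link per node and destination gains traffic in an iteration. The other links therefore tend to drain, and a drained link no longer feeds an oscillation. We arrange for the cheapest link to rotate, which keeps order $n^3$ routing variables moving forever.

Section II defines the model and the algorithm. Section III gives the sufficient condition, and Section IV gives the networks that match it. Section V shows that positive marginal costs are needed. Section VI evaluates the bounds on two networks, and Section VII concludes. The longer proofs are in the appendices.

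## II. Network Model and Routing Algorithm

### A. Flows and Costs

The network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ links and $d$ destinations. A link $(i,k)$ is *usable* for destination $j$ if $i\ne j$ and $j$ can be reached from $k$. Only nodes that can reach $j$ have input traffic $r_i(j)\ge0$ and routing variables for $j$.

Node $i$ sends a fraction $\phi_{ik}(j)$ of its traffic $t_i(j)$ over the usable link $(i,k)$. Hence

$$t_i(j)=r_i(j)+\sum_l t_l(j)\phi_{li}(j),\qquad f_{ik}=\sum_j t_i(j)\phi_{ik}(j). \tag{1}$$

A *routing path* for $j$ uses only links with $\phi_{ik}(j)>0$. The table $\phi$ is *loop-free* if these links form no cycle, for each $j$. Let $X$ be the convex set of link rate vectors $f$ of all nonnegative flows that carry the input $r$.

We minimize a cost $A(f)$ over $X$. It is *link-separable* if $A=\sum_e A_e(f_e)$. It is *node-based* if $A=\sum_i A_i$, where $A_i$ depends only on the rates of the links adjacent to $i$. In [2], $A_i$ is the cost of node $i$ after it has optimized its resource allocation. Every link-separable cost is node-based.

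*Assumption 1:* The cost $A:\mathbb R_+^E\to\mathbb R\cup\{\infty\}$ is convex and continuous as an extended-valued function. Where it is finite, it is twice continuously differentiable and all its first partial derivatives are positive. The initial table $\phi^0$ is loop-free, and its flow $f^0$ has finite cost.

The set

$$S_0=\{f\in X: A(f)\le A(f^0)\}$$

is closed. It is also bounded, because $\nabla A(f^0)$ has positive entries and $A$ is convex. We write $M$ for a bound on all entries of $\nabla^2A$ on $S_0$, in absolute value. In [2] the maximum also runs over vectors outside $X$, which can only increase $M$.

### B. The Algorithm $\Gamma$

Fix a destination $j$ and drop it from the notation. Define

$$c_{ik}=\frac{\partial A}{\partial f_{ik}},\qquad \delta_{ik}=c_{ik}+\pi_k,\qquad \pi_i=\sum_k\phi_{ik}\delta_{ik},\qquad \pi_j=0. \tag{2}$$

Thus $\pi_i$ is the marginal cost of input traffic at $i$. A link $(l,k)$ is *blocking* if

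$$\phi_{lk}>0,\qquad \pi_l\le\pi_k,\qquad t_l\phi_{lk}\ge\eta(\delta_{lk}-\pi_l). \tag{3}$$

A node is *blocked* if some routing path from it contains a blocking link. A link $(i,k)$ is *excluded* if $\phi_{ik}=0$ and $k$ is blocked.

Let $k_{\min}(i)$ minimize $\delta_{ik}$ over the usable links that are not excluded, with ties broken by node number. For each other such link, put

$$a_{ik}=\delta_{ik}-\delta_{i,k_{\min}(i)},\qquad \Delta_{ik}=\min\{\phi_{ik},\ \eta a_{ik}/t_i\}. \tag{4}$$

When $t_i=0$, this means $\Delta_{ik}=\phi_{ik}$. Put $a_{ik}=\Delta_{ik}=0$ on all remaining links. The new table $\phi^1=\Gamma(\phi)$ moves the fraction $\Delta_{ik}$ from link $(i,k)$ to link $(i,k_{\min}(i))$. All nodes do this for all destinations simultaneously. We write $f^\nu$ for the flow after $\nu$ iterations.

*Definition:* A scale factor is *safe* for a class of instances if, on every instance of the class, all iterates have finite cost and $A(f^\nu)\to\min_X A$.

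## III. A Sufficient Condition on the Scale Factor

### A. Free Variables and Route Curvature

The condition involves two quantities. The first is the number of free routing variables,

$$N=\sum_j\sum_{i}\big(\deg_j(i)-1\big)\le dm. \tag{5}$$

Here $i\ne j$ ranges over the nodes that can reach $j$, and $\deg_j(i)$ counts the usable links leaving $i$. We assume $N\ge1$, since otherwise there is no routing decision to make.

The second is the *route curvature*

$$\Lambda=\max_{f\in S_0}\ \max_{P,Q}\ (1_P-1_Q)^{\mathsf T}\,\nabla^2A(f)\,(1_P-1_Q). \tag{6}$$

Here $P$ and $Q$ range over simple directed paths with the same first node and the same last node, and $1_P$ is the indicator vector of the links of $P$.

*Theorem 3.1:* Under Assumption 1, if

$$\eta N\Lambda<2, \tag{7}$$

then $A(f^\nu)$ is nonincreasing and converges to $\min_X A$. This holds for any tie-breaking rule.

*Proof:* See Appendix A. ■

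### B. Coupling Along a Path

Call two links *coupled* if the corresponding entry of $\nabla^2A$ is not identically zero. A cost has *width* at most $w$ if each link of any simple path is coupled to at most $w$ links of that path, counting itself.

A link-separable cost has width at most 1, and every cost has width at most $n$. A node-based cost has width at most 3, whatever the node degrees, because a link of a simple path shares a node with at most two other links of that path.

*Corollary 3.2:* Under Assumption 1, every $\eta\le1/(2Mwndm)$ is safe for costs of width at most $w$.

*Proof:* Let $H=\nabla^2A(f)$ with $f\in S_0$. Each simple path satisfies $1_P^{\mathsf T}H1_P\le Mw(n-1)$. Since $H$ is positive semidefinite, the triangle inequality gives $\Lambda\le4Mw(n-1)$. Now apply (5) and (7). ■

## IV. Networks on Which a Larger Scale Factor Fails

### A. The Two-Trunk Network

For positive integers $p,q,d,\ell$, the network $W(p,q,d,\ell)$ is built as follows.

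1) There are $p$ sources, and $q$ gateways on each of two sides $\sigma\in\{+1,-1\}$. Every source has a link to every gateway.
2) Each side has a *trunk*, which is a path of $\ell$ links. Every gateway has a link to the first node of the trunk on its side.
3) Both trunks end at a common hub, which has a link to each of $d$ destinations.

Each source sends traffic at rate 1 to each destination. The network has $p+2q+2\ell+d+1$ nodes and $2pq+2q+2\ell+d$ links. Only the sources have a choice, so $N=pd(2q-1)$.

*Theorem 4.1:* Let $w$ divide $\ell$, let $M>0$, and let

$$\eta>\frac1{Mw\ell pqd}. \tag{8}$$

For every sufficiently small $\varepsilon>0$ there is a smooth cost on $W(p,q,d,\ell)$ with the following properties.

1) It satisfies Assumption 1 and has width at most $w$. It is link-separable if $w=1$.
2) Its second derivatives are bounded by $M$ on all of $\mathbb R_+^E$, and $\Lambda\le2Mw\ell+2\varepsilon$.
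3) For a nonempty open set of initial tables, the busier trunk alternates at every iteration and $\inf_\nu A(f^\nu)>\min_XA$.

*Proof:* See Appendix B. ■

Take $q=1$, $\eta$ just above the bound (8), and $\varepsilon$ small. Then $\eta N\Lambda$ is arbitrarily close to 2. Hence **the constant in Theorem 3.1 cannot be increased**, even for link-separable costs. For general $q$, the same choice gives failure with $\eta N\Lambda<4$.

### B. The Worst-Case Scale Factor

*Theorem 4.2:* Let $n\ge8$, $n\le m\le n^2$, and $1\le d,w\le n$. Consider all instances satisfying Assumption 1 with at most $n$ nodes, $m$ links and $d$ destinations, width at most $w$, and second derivative bound $M$. For this class,

$$\eta\le\frac1{2Mwndm}\ \text{ is safe,}\qquad \eta>\frac{2^{21}}{Mwndm}\ \text{ is not safe.} \tag{9}$$

For $w=1$, the failing instance is link-separable.

*Proof:* The first claim is Corollary 3.2. For the second, put

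$$p=\lfloor n/8\rfloor,\quad q=\min\{p,\lfloor m/n\rfloor\},\quad d'=\min\{d,p\},\quad w'=\min\{w,p\},\quad \ell=w'\lfloor p/w'\rfloor .$$

The network $W(p,q,d',\ell)$ has at most $6p+1\le n$ nodes and at most $7pq\le m$ links. Moreover,

$$p\ge \frac n{16},\quad q\ge \frac m{16n},\quad d'\ge \frac d{16},\quad w'\ge \frac w{16},\quad \ell\ge \frac n{32}.$$

So $w'\ell pqd'\ge2^{-21}wndm$, and Theorem 4.1 applies. ■

This proves the table in Section I. For node-based costs, use $w=3$ in the first claim and $w=1$ in the second.

The failure does not depend on one-way links. It persists on every strongly connected network that contains $W$ as a subgraph. To see this, give each extra link the cost $Kf_e$, where $K$ exceeds the marginal cost of every route inside $W$. Start the nodes that reach $j$ inside $W$ as in Theorem 4.1, and complete the table in any loop-free way. At these nodes, any other choice of link leads to a route containing an extra link, so it is never the cheapest. The traffic therefore evolves exactly as before, while the minimum cost can only decrease.

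In particular, the exponent 4 is correct for topologies of the kind simulated in [2].

*Corollary 4.3:* Fix a radio range $\rho\in(0,1]$. Place $n\ge8\lceil\sqrt2/\rho\rceil^2$ nodes in the unit square, and join nodes within distance $\rho$ in both directions. On every connected topology of this kind, the largest scale factor that is safe for all inputs and all node-based costs with bound $M$ satisfying Assumption 1 is $\Theta(1/(Mn^4))$. The constants depend only on $\rho$.

*Proof:* Divide the square into $\lceil\sqrt2/\rho\rceil^2$ cells of diameter at most $\rho$. The fullest cell is a clique on $n'\ge n/\lceil\sqrt2/\rho\rceil^2$ nodes. It contains the network of Theorem 4.2 with parameters $(n',n'^2,n',1)$. Apply the preceding paragraph and Corollary 3.2. ■

The costs in [1], [2] tend to infinity at a capacity boundary. Assumption 1 allows this but does not require it. Our examples can be put in that form by adding link barriers that vanish on the sublevel set and on all iterates.

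### C. TDMA Networks with Directional Antennas

The same order appears for the particular cost simulated in [2]. If link $e$ has rate $\rho_e$ while it is active, that cost is $A=\sum_iA_i$ with

$$A_i=P_i\sum_{e\text{ leaving }i}\frac{f_e}{\rho_e}+\frac{\alpha_i}{\frac23-U_i},\qquad U_i=\sum_{e\text{ adjacent to }i}\frac{f_e}{\rho_e}. \tag{10}$$

Here $P_i$ is the transmit power and $\alpha_i$ is the penalty weight. The cost is infinite if some utilization $U_i$ is at least $2/3$. For this cost the failure is the one observed in [2], namely an infeasible flow.

*Theorem 4.4:* Let $\ell\ge2$, $M>0$ and $\eta>1/(2M(\ell-1)pqd)$. There are positive link rates, powers and penalty weights on $W(p,q,d,\ell)$, and an initial table of finite cost, with the following properties. The second derivatives of (10) are bounded by $M$ on $S_0$, and $\Gamma$ reaches a flow of infinite cost in finitely many iterations.

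*Proof:* See Appendix C. ■

Unlike Theorem 4.1, this theorem uses our convention that $M$ is measured on $S_0$ only.

## V. Vanishing Marginal Costs

Gallager assumes positive first derivatives, whereas Theorem 6.3 of [2] asks for a convex increasing cost. The stronger hypothesis holds for (10), and it is needed. A strictly increasing cost may have zero derivative at zero flow, and then a node can stay blocked forever.

*Theorem 5.1:* For all $\eta,M,K>0$ there is a four-node network with convex, strictly increasing, polynomial link costs whose second derivatives are at most $M$, and a loop-free initial table, such that $A(f^\nu)\ge\frac K3\min_XA$ for every $\nu$.

*Proof:* Multiplying the cost by a constant has the same effect on $\Gamma$ as multiplying $\eta$ by that constant. It therefore suffices to treat $M=1$ and $\eta<1/2$. Take nodes $s,l,k$, a destination $j$, inputs $r_s=r_l=1$, and the following links.

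| Link | $(s,j)$ | $(s,l)$ | $(l,j)$ | $(l,k)$ | $(k,j)$ | $(j,s)$ |
|---|---|---|---|---|---|---|
| Cost | $Kf$ | $f$ | $f$ | $f^2/2$ | $f+f^2/2$ | $f$ |

Suppose that $s$ uses only $(s,j)$, and that $l$ sends a fraction $x\in(0,1/2]$ through $k$. Then

$$\pi_k=1+x,\qquad \delta_{lk}=1+2x,\qquad \delta_{lj}=1,\qquad \pi_l=1+2x^2\le\pi_k .$$

Since $x\ge\eta(2x-2x^2)$, link $(l,k)$ is blocking. So $(s,l)$ is excluded, and $s$ keeps its route. Node $l$ replaces $x$ by $(1-2\eta)x$, which again lies in $(0,1/2]$.

The same situation therefore holds at every iteration, and the cost is always at least $K$. Routing all traffic through $(l,j)$ costs 3. ■

## VI. Numerical Examples

The numbers in this section are evaluations of the bounds above, not simulations.

The network simulated in [2] has $n=30$, $m=254$ and $d\le30$. The value $1/(Mn^8)$ is about $1.5\times10^{-12}/M$. Corollary 3.2 with $w=3$ certifies $\eta=1/(1{,}371{,}600\,M)$, which is more than $4\times10^5$ times larger.

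The network $W(8,4,8,4)$ has 33 nodes and $N=448$. Two of its paths with common endpoints differ in at most 12 links, so $\Lambda\le12M$ for every link-separable cost. For such costs, every $\eta<1/(2688M)$ is safe by Theorem 3.1, and no $\eta>1/(1024M)$ is safe by Theorem 4.1. Gallager's value for this network is about $1/(1.3\times10^9M)$.

## VII. Conclusion

For smooth convex costs with positive marginal link costs, the synchronous routing algorithm converges whenever $\eta N\Lambda<2$, and the constant 2 is best possible. In the worst case the safe scale factor has order $1/(Mn^4)$, both in wired networks and in node-based wireless networks. Local resource allocation can thus be added to Gallager's algorithm at the price of only a constant factor in $\eta$. A factor growing with $n$ is lost only when many links of one path are coupled. These are worst-case statements, and a particular network with particular costs may tolerate a much larger scale factor.

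## VIII. Appendix A

We prove Theorem 3.1 through four lemmas. The first keeps the tables loop-free, the second describes the change in flow, and the last two give descent. Throughout, $\phi$ is loop-free with flow $f\in S_0$, and $t^1,f^1$ belong to $\phi^1=\Gamma(\phi)$.

Two facts follow directly from (4). First, $t_i\Delta_{ik}\le\eta a_{ik}$. Second,

$$k\ne k_{\min}(i),\ \ \phi^1_{ik}>0\quad\Longrightarrow\quad t_i\phi_{ik}>\eta a_{ik}=t_i\Delta_{ik}. \tag{A1}$$

Also, $\pi_i$ is an average of $\delta_{ik}$ over links that are not excluded, so $\pi_i\ge\delta_{i,k_{\min}(i)}$. Consequently,

$$\pi_i>\pi_{k_{\min}(i)},\qquad a_{ik}\ge\delta_{ik}-\pi_i\ \text{ whenever }\phi_{ik}>0. \tag{A2}$$

*Lemma 8.1 (Gallager [1]):* The table $\phi^1$ is loop-free.

*Proof:* A cycle of $\phi^1$ must contain a link $(l,k)$ with $\pi_l\le\pi_k$. By (A2), $k\ne k_{\min}(l)$, so $\phi_{lk}>0$. By (A1) and (A2), this link is blocking.

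The cycle must also contain a link unused by $\phi$. The last such link before $(l,k)$ ends at a blocked node. It was therefore excluded and cannot be used by $\phi^1$, a contradiction. ■

*Lemma 8.2:* There are numbers $0\le t_i^*(j)\le\min\{t_i(j),t_i^1(j)\}$ for which

$$s=\sum_{i,k,j}t_i^*(j)\Delta_{ik}(j)$$

has the following properties.

1) $f^1-f=\sum_{P,Q}\omega_{PQ}(1_Q-1_P)$, where $\omega_{PQ}\ge0$, $\sum\omega_{PQ}=s$, and the pairs $(P,Q)$ are as in (6).
2) $t_i(j)\Delta_{ik}(j)\le s$ for all $i,k,j$.

*Proof:* Fix $j$. Each node $i$ independently draws an old next hop and a new next hop. The pair is $(k,k)$ with probability $\phi_{ik}-\Delta_{ik}$, and $(k,k_{\min}(i))$ with probability $\Delta_{ik}$. The two marginal distributions are those of $\phi$ and $\phi^1$.

A packet now has an old route and a new route. Both tables are loop-free, so both routes are simple paths, and they are distributed as routes under $\phi$ and $\phi^1$. Say that the packet *splits* at the first node of its route where the two next hops differ.

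Let $t_i^*$ be the expected rate of packets that reach $i$ without having split earlier. These packets reach $i$ on both routes, so $t_i^*\le\min\{t_i,t_i^1\}$. Reaching $i$ in this way is independent of the draw at $i$. Hence packets split at $i$ at rate $t_i^*\sum_k\Delta_{ik}$, and $s$ is the total rate of splitting packets.

A packet that never splits contributes nothing to $f^1-f$. A packet that splits contributes $1_Q-1_P$, where $P$ and $Q$ are its old and new routes from the splitting node onward. Taking expectations gives 1).

Finally, $t_i\Delta_{ik}$ is the rate of packets whose old route reaches $i$ while $i$ draws the unequal pair $(k,k_{\min}(i))$. Each of them splits at or before $i$. This gives 2). ■

*Lemma 8.3:* $\langle c,f^1-f\rangle\le-s^2/(\eta N)$.

*Proof:* For any loop-free table $\phi'$, with node traffic $t'$ and flow $f'$, flow conservation gives

$$\sum_{i,k,j}t'_i(j)\phi'_{ik}(j)\big(\delta_{ik}(j)-\pi_i(j)\big)=\langle c,f'\rangle-\sum_{i,j}r_i(j)\pi_i(j).$$

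For $\phi'=\phi$ the left side vanishes by (2), so

$$\langle c,f\rangle=\sum_{i,j}r_i(j)\pi_i(j). \tag{A3}$$

For $\phi'=\phi^1$ the left side equals $-\sum t_i^1\Delta_{ik}a_{ik}$. This is the first-order identity of [1] and [2, Lemma 12.1]. Now use $a_{ik}\ge t_i\Delta_{ik}/\eta$ and $t_it_i^1\ge(t_i^*)^2$:

$$\langle c,f^1-f\rangle=-\sum_{i,k,j}t_i^1\Delta_{ik}a_{ik}\le-\frac1\eta\sum_{i,k,j}(t_i^*\Delta_{ik})^2 .$$

The last sum has at most $N$ nonzero terms. By Cauchy's inequality it is at least $s^2/N$. ■

*Lemma 8.4:* If $\eta N\Lambda<2$, then

$$A(f^1)\le A(f)-\Big(\frac1{\eta N}-\frac\Lambda2\Big)s^2. \tag{A4}$$

*Proof:* If $s=0$, then $f^1=f$. Otherwise let $g(\lambda)=A(f+\lambda(f^1-f))$. Lemma 8.3 gives $g'(0)\le-s^2/(\eta N)<0$.

Let $\bar\lambda\in(0,1]$ be the largest number such that $g\le g(0)$ on $[0,\bar\lambda]$. This part of the segment lies in $S_0$. At each of its points, the Hessian defines a seminorm in which every $1_Q-1_P$ has length at most $\sqrt\Lambda$. Lemma 8.2 and the triangle inequality then give $g''\le\Lambda s^2$ on $[0,\bar\lambda]$. Therefore

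$$g(\bar\lambda)\le g(0)-\frac{\bar\lambda s^2}{\eta N}+\frac{\bar\lambda^2\Lambda s^2}2<g(0).$$

Continuity forces $\bar\lambda=1$, which proves (A4). ■

*Proof of Theorem 3.1:* Let $s_\nu$ be the value of $s$ at iteration $\nu$. By Lemmas 8.1 and 8.4, all tables are loop-free, all flows lie in $S_0$, and $\sum_\nu s_\nu^2<\infty$. Thus $s_\nu\to0$, and $f^{\nu+1}-f^\nu\to0$ by Lemma 8.2. Since $S_0$ is compact,

$$\zeta_\nu=s_\nu/\eta+\|c^{\nu+1}-c^\nu\|_\infty\to0 .$$

Let $\mu>0$ be the least marginal link cost on $S_0$. A blocking link $(l,k)$ has $\delta_{lk}-\pi_l\ge c_{lk}\ge\mu$. By (3), (A2) and Lemma 8.2, its presence implies

$$s_\nu\ge t_l\Delta_{lk}=\min\{t_l\phi_{lk},\eta a_{lk}\}\ge\eta\mu .$$

So for all large $\nu$ there is no blocking link, and no link is excluded.

Fix such a $\nu$ and a destination $j$. Let $u_i^\nu=\min_k\delta_{ik}^\nu$ over the usable links, so that $u_i^\nu\le\pi_i^\nu$. By (A1) and Lemma 8.2, every link with $\phi_{ik}^{\nu+1}>0$ satisfies

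$$c_{ik}^{\nu+1}+\pi_k^\nu\le u_i^\nu+\zeta_\nu .$$

Let $h(i)\le n$ be the number of links on the longest routing path of $\phi^{\nu+1}$ from $i$. Induction on $h(i)$, using (2), gives $\pi_i^{\nu+1}\le u_i^\nu+h(i)\zeta_\nu$. Hence, for **every** usable link $(i,k)$,

$$\pi_i^{\nu+1}\le c_{ik}^\nu+\pi_k^\nu+n\zeta_\nu. \tag{A5}$$

Apply (A5) along any simple path $P$ from $i$ to $j$, going back one iteration for each link. This takes fewer than $n$ iterations, over which $c$ changes by $o(1)$. We obtain $\pi_i^\nu\le\langle c^\nu,1_P\rangle+o(1)$.

There are finitely many paths, so $\pi_i^\nu(j)\le\operatorname{dist}^\nu(i,j)+o(1)$, where the distance uses link lengths $c^\nu$. Let $f^*$ minimize $A$ on $X$. Decomposing $f^*$ into paths and cycles gives $\langle c^\nu,f^*\rangle\ge\sum r_i(j)\operatorname{dist}^\nu(i,j)$. By convexity and (A3),

$$A(f^\nu)-A(f^*)\le\langle c^\nu,f^\nu-f^*\rangle\le\sum_{i,j}r_i(j)\big(\pi_i^\nu(j)-\operatorname{dist}^\nu(i,j)\big)\to0. \qquad ■$$

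## IX. Appendix B

This appendix proves Theorem 4.1.

*Proof:* Let $R=pd$ be the total input rate. Let $x_{\sigma k}$ be the fraction sent to gateway $k$ of side $\sigma$, averaged over the $R$ source–destination pairs. Put

$$y=\sum_kx_{+1,k}-\sum_kx_{-1,k},\qquad v=y/\beta,$$

where $\beta>0$ is chosen below. Trunk $\sigma$ carries the rate $R(1+\sigma y)/2$.

*The cost.* Give every link the cost $2f_e$. Add $\varepsilon f_e^2/2$ on each link leaving a gateway. Divide each trunk into groups of $w$ consecutive links. For each group, with $F$ the sum of its link rates, add

$$Mu^2\log\cosh\frac{F-wR/2}{u},\qquad u=\frac{wR\beta}2 .$$

If $Mu\le1$ and $\varepsilon\le M$, all marginal costs are at least 1 and all second derivatives lie in $[0,M]$. The width is at most $w$. An exchange of two paths involves at most $2\ell/w$ groups, each with curvature at most $Mw^2$, and at most two gateway links. Hence $\Lambda\le2Mw\ell+2\varepsilon$. This proves 1) and 2).

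All routes have the same number of links. So the marginal cost through gateway $(\sigma,k)$ is the same for every pair. Multiplied by $\eta$, it equals

$$\text{const}+\tfrac12\sigma\alpha\beta\tanh v+\theta x_{\sigma k},\qquad \alpha=\eta Mw\ell R,\quad\theta=\eta\varepsilon R. \tag{B1}$$

*The parameters.* Put $\kappa=2q\alpha$. Condition (8) says that $\kappa>2$. The function $h(v)=\kappa\tanh v-v$ therefore has a fixed point $v^*>0$. By strict concavity of $\tanh$ on $(0,\infty)$,

$$0<\kappa\operatorname{sech}^2v^*<\kappa\tanh(v^*)/v^*=2,$$

so $|h'(v^*)|<1$. Choose $\xi\in(0,v^*)$ and $\gamma\in(0,1]$ such that

$$|v-v^*|\le\xi\quad\Longrightarrow\quad|h(v)-v^*|\le\xi-\gamma. \tag{B2}$$

Next choose $\beta$ so small that $Mu\le1$ and

$$\frac{1-2v^*\beta}{2q}-(\kappa+1)\beta\ge\frac1{3q},\qquad(\alpha+1)\beta<\frac1{4q}. \tag{B3}$$

Finally, take any $\varepsilon\le M$ small enough that

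$$2q\theta\le\gamma\beta,\qquad\theta<\alpha\beta\tanh(v^*-\xi). \tag{B4}$$

*An invariant set.* Consider the tables with the following three properties.

(a) $\big||v|-v^*\big|\le\xi$.

(b) On each side, $\max_kx_{\sigma k}-\min_kx_{\sigma k}\le(\kappa+1)\beta$.

(c) Each pair's fraction to each gateway is within $1/(12q)$ of the average $x_{\sigma k}$.

This set contains a neighborhood of the table in which every pair uses the fractions $(1+\sigma\beta v^*)/(2q)$. We show that $\Gamma$ maps it into itself.

By (a), (b), (c) and (B3), every fraction of every pair is at least $1/(4q)$. In particular, none of these links is excluded. By (B1) and (B4), the cheapest gateway is a least loaded gateway on the less busy side. All pairs choose the same one. Call its average fraction $x_{\min}$.

Each source has $t_i(j)=1$. The values of $\eta a_{ik}$ are therefore

$$\begin{aligned}&\alpha\beta\tanh|v|+\theta(x_{\sigma k}-x_{\min})&&\text{on the busier side},\\&\theta(x_{\sigma k}-x_{\min})&&\text{on the other side}.\end{aligned} \tag{B5}$$

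They are at most $(\alpha+1)\beta<1/(4q)$, so the minimum in (4) is attained by its second term. Every pair thus makes the same change, which preserves (c).

The traffic leaving the busier side all enters the other side. Summing the first line of (B5) over $k$ shows that the new value $v^1$ satisfies

$$-\operatorname{sign}(v)\,v^1=h(|v|)+z,\qquad|z|\le2q\theta/\beta\le\gamma .$$

By (B2), property (a) is preserved and the sign of $v$ is reversed.

On the busier side, differences between gateways are multiplied by $1-\theta\in(0,1)$. On the other side, each gateway except the chosen one moves toward $x_{\min}$. The chosen one rises from $x_{\min}$ by at most $q\alpha\beta+2q\theta\le(\kappa+1)\beta$. All new fractions on that side lie in $[x_{\min},x_{\min}+(\kappa+1)\beta]$. So (b) is preserved.

*The cost gap.* The linear part of the cost is constant on $X$. The uniform table minimizes the gateway terms and makes the trunk terms zero. Hence, at every iteration,

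$$A(f^\nu)-\min_XA\ge\frac{2\ell}w\,Mu^2\log\cosh(v^*-\xi)>0 .$$

This proves 3). ■

## X. Appendix C

This appendix proves Theorem 4.4. We keep the notation $R$, $y$ and $v=y/\beta$ of Appendix B.

*Proof:* Choose $M_0<M$ such that $\kappa=4\eta M_0(\ell-1)qR>2$. Choose $v_0\in(0,1/2)$ with $M_0(1-2v_0)^{-3}<M$. Choose an integer $T$ with $(\kappa/2)^Tv_0\ge1$, and put $\beta=1/(4q(T+1))$.

Let all powers equal 1. Give the trunk links the rate $\rho=3R(1+\beta)/2$, and give all other links one common, very large rate. Call a node *inner* if it lies between two consecutive links of the same trunk. Each side has $\ell-1$ inner nodes. An inner node on side $\sigma$ has

$$\tfrac23-U_i=(R\beta/\rho)(1-\sigma v).$$

If the common rate is large enough, the utilization of every other node stays bounded away from $2/3$ on $|v|<1$. Give those nodes the penalty weight $\varepsilon$. Choose the weights of the inner nodes so that their penalties equal

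$$\frac{M_0(R\beta)^2}{4(1-\sigma v)} .$$

Below, $O(\varepsilon)$ refers to $\varepsilon\to0$ with all other parameters fixed.

Start every pair with the fractions $(1+\sigma\beta v_0)/(2q)$. The energy term is constant on $X$. So for $|v|<1$,

$$A=\text{const}+\frac{(\ell-1)M_0(R\beta)^2}{2(1-v^2)}+O(\varepsilon).$$

For small $\varepsilon$, it follows that $|v|\le2v_0$ on $S_0$. Each link meets at most two inner nodes, so the second derivatives on $S_0$ are at most $M_0(1-2v_0)^{-3}+O(\varepsilon)<M$.

A route on side $\sigma$ has marginal cost

$$\text{const}+\frac{(\ell-1)M_0R\beta}{2(1-\sigma v)^2}+O(\varepsilon).$$

Thus, for $v_0\le|v|<1$ and small $\varepsilon$, the cheapest gateway lies on the less busy side. By symmetry, all pairs keep identical tables. If no gateway is emptied in an iteration, then (4) gives

$$v^1=v-\frac{\kappa v}{(1-v^2)^2}+O(\varepsilon),\qquad\text{so}\qquad|v^1|\ge(\kappa-1)|v|-O(\varepsilon)\ge\frac\kappa2|v|. \tag{C1}$$

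Suppose that the first $T$ iterates all have finite cost, so that $|v|<1$ throughout. Then each iteration moves a fraction less than $\beta$ from the busier side to the other side. On the other side, each gateway loses at most $O(\varepsilon)\le\beta$. By induction, every fraction stays at least

$$\frac{1-\beta}{2q}-T\beta\ge\frac1{4q},$$

and no gateway is emptied. Hence (C1) applies $T$ times and gives $|v|\ge(\kappa/2)^Tv_0\ge1$, a contradiction. ■
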